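\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Be}{\mathrm{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Exact asymptotics for a finite section of the optimal causal filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $L_1$-distance between the coefficients of the optimal causal filter of a stationary time series and those of the optimal filter based on $n$ observations. Under long memory with parameter $d$, we show that this distance, divided by the tail sum of the autoregressive coefficients, converges to $|\kappa|\{1-\Gamma(1-d)^2/\Gamma(1-2d)\}$, where $\kappa$ is an explicit linear functional of the filter. This replaces the upper bound of Yang (2024) by a limit, on a larger class of filters that contains all ideal frequency-selective filters. Under a mild tail condition, the two associated root mean squared errors are $O(n^{-1/2})$ with explicit limiting constants, whereas the known bound is $O(n^{-d})$. We also find their worst-case rate without this condition. These results answer a question of Yang. Under short memory, we gain a factor $n$ in the process-dependent term of the bound for square summable filters, and lower the required smoothness exponent from $1$ to the optimal value $1/2$.
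\end{abstract}

\section{Introduction}

Consider a real, centered, second-order stationary process $\{X_t\}_{t\in\Z}$ and a target
\[
Y_n=H(B)X_n=\sum_{k\in\Z}h_kX_{n-k},
\]
where $BX_t=X_{t-1}$. The choice $H(B)=B^{-m}$ gives $m$-step forecasting. The choice $H(e^{i\theta})=I(\mu_1\le|\theta|<\mu_2)$ gives an ideal frequency-selective filter, whose coefficients are not absolutely summable except in trivial cases. Write
\[
\widehat Y_n=\sum_{k=1}^\infty\hat h_kX_{n+1-k}
\quad\text{and}\quad
\widehat Y_n^{(n)}=\sum_{k=1}^n\hat h_{k,n}X_{n+1-k}
\]
for the best linear approximations of $Y_n$ from $\{X_t\}_{t\le n}$ and from $X_1,\dots,X_n$. The sequence $\{\hat h_k\}$ is the \emph{optimal causal filter}, and $\{\hat h_{k,n}\}$ is its \emph{finite section}. Simple truncation gives a third approximation, $\widetilde Y_n^{(n)}=\sum_{k=1}^n\hat h_kX_{n+1-k}$. With $\|x\|_V=(\mathbb{E}x^2)^{1/2}$, we compare them through the $L_1$-error and two root mean squared prediction errors (MSPEs):
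\[
\Delta_n=\sum_{k=1}^n|\hat h_{k,n}-\hat h_k|,\qquad
\widetilde\sigma_n=\|\widehat Y_n^{(n)}-\widetilde Y_n^{(n)}\|_V,\qquad
\sigma_n=\|\widehat Y_n^{(n)}-\widehat Y_n\|_V .
\]
\citet{Y24} bounded all three quantities from above, and left the optimal bounds for $\sigma_n$ and $\widetilde\sigma_n$ under long memory as an open question. We therefore ask:
\[
\textit{What is the true size of $\Delta_n$, $\widetilde\sigma_n$, and $\sigma_n$?}
\]

\subsection{Literature review and contributions}

Let $\tau_n=\sum_{j>n}|\phi_j|$ be the tail sum of the autoregressive (AR) coefficients of $\{X_t\}$. The conditions (SM$_\alpha$) and (LM$_d$) used below are stated in Section \ref{sec:main}.

\medskip\noindent\textbf{Short memory framework:}
The inequality $\Delta_n\le C\tau_n$ for one-step prediction is due to \citet{B62}. For Wiener--Hopf equations with summable data, see \citet{B63} and \citet{I23}. Under (SM$_\alpha$), \citet[Theorem 3.2]{Y24} obtained $\Delta_n=o(n^{-\alpha})+O(\sum_{k\ge n}|h_k|)$ for summable filters. For square summable filters and $\alpha\ge1$, the bound obtained there is $o(n^{1-\alpha})+O(\sup_{k\ge n}|h_k|)$.

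Theorem \ref{thm:L1S} is a scale of bounds indexed by $q\in[1,\infty]$. At $q=1$ it recovers the first bound. At $q=\infty$ it replaces $o(n^{1-\alpha})$ by $o(n^{-\alpha})$ in the second. At $q=2$ it gives $\Delta_n\to0$ for every square summable filter when $\alpha\ge1/2$, and this threshold is optimal.

\medskip\noindent\textbf{Long memory framework:}
The one-step case $H(B)=B^{-1}$ is the best understood. Under (LM$_d$), \citet{IK06} proved $\Delta_n\le C\tau_n$ and found the limit of $n(\hat h_{k,n}-\hat h_k)$ for fixed $k$. The relation $\sigma_n^2\sim d^2/n$ is due to \citet{I00,I02,I08}. For fractional noise, \citet{H81} gave the finite predictor in closed form, and \citet{G07} showed that the squared truncation error has exact order $1/n$. Related asymptotics for the entries of inverse Toeplitz matrices appear in \citet{RS10}.

For general filters with $\sum_k(1+|k|)^d|h_k|<\infty$, \citet[Theorems 3.3 and 3.5]{Y24} gave the bound $O(n^{-d})$ for $\Delta_n$, $\widetilde\sigma_n$, and $\sigma_n$. \citet{IY23} bounded the $L_1$-error for Toeplitz systems of vector ARFIMA processes in terms of the decay of the right-hand side. For ARFIMA processes, their Theorem 3.1 can be used to obtain $\Delta_n=O(n^{-d})$ for ideal filters too. All these results for general filters are upper bounds.

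Our main result, Theorem \ref{thm:L1L}, gives the leading term of the whole vector $(\hat h_{k,n}-\hat h_k)_{k\le n}$, and with it the limit
\[
\frac{\Delta_n}{\tau_n}\longrightarrow|\kappa|\Big\{1-\frac{\Gamma(1-d)^2}{\Gamma(1-2d)}\Big\}.
\]
The process need only satisfy (LM$_d$), and the frequency response may have jumps away from the origin. To our knowledge, the limit is new under (LM$_d$) even for one-step prediction, where $\kappa=1$. Theorem \ref{thm:MSL} gives the limits of $n\sigma_n^2$ and $n\widetilde\sigma_n^2$. With Proposition \ref{prop:opt}(iii), it answers the open question above. Theorem \ref{thm:slow} gives exact rates for filters that decay too slowly for these results to apply.

\medskip\noindent\textbf{A scaling limit:}
\citet{Y24} decomposes the filter into multistep predictors and adds their errors in absolute value, which discards cancellation. We instead express all three errors through the tail of one sequence, the coordinates of $\widehat Y_n$ in the basis of backward innovations. The resulting formula (Theorem \ref{thm:expr}) is a summed form, for an arbitrary target, of the alternating projection series of \citet{IK06} and \citet{IKP18}. The rescaling to the kernel $1/(1+x+y)$ also comes from the work of Inoue and Kasahara. We carry it out in operator norm, so that weak convergence of the data suffices and oscillating filters can be treated. The constants are computed with the factorization of the fractional covariance kernel due to \citet{MG69}.

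\subsection{Organization}
Section \ref{sec:prelim} fixes notation and Section \ref{sec:main} lists the main results. The long memory tools are developed in Section \ref{sec:scal} and the main results are proved in Section \ref{sec:proofs}. Section \ref{sec:slow} treats slowly decaying filters. Appendix \ref{app} contains three lemmas.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\{X_t\}$ is purely nondeterministic with innovation variance one. The normalization is harmless, since rescaling the process leaves $\hat h_k$ and $\hat h_{k,n}$ unchanged. The spectral density is $f=|\Psi|^2$, where
\[
\Psi(z)=\sum_{j\ge0}\psi_jz^j\quad(\psi_0=1),\qquad \Phi(z)=1/\Psi(z)=1-\sum_{j\ge1}\phi_jz^j ,
\]
and $\Psi$ is an outer function in the Hardy space $\mathcal H^2$. Both of our frameworks imply $\sum_j|\phi_j|<\infty$, so $\Phi$ is continuous on the closed unit disk.

For a function $F$ on the unit circle put $[F]_j=(2\pi)^{-1}\int_{-\pi}^{\pi}F(e^{i\theta})e^{-ij\theta}d\theta$. The autocovariance is $\gamma(j)=[f]_j$. For a sequence $x$, we write $\|x\|_q$ for its $\ell_q$-norm and $x_{\ge n}=(x_{n+v})_{v\ge0}$ for its tail. The beta function is $\Be(\cdot,\cdot)$. Constants $C$ do not depend on $n$ and may change between occurrences.

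For fixed $n$, the map $X_{n-k}\mapsto z^k$ extends to an isometry from the closed real span $V$ of the process onto
\[
L^2_f=\{H:\ \Psi H\in L^2,\ H(\bar z)=\overline{H(z)}\},\qquad \langle F_1,F_2\rangle_f=[F_1\overline{F_2}f]_0 .
\]
By a \emph{filter} we mean any $H\in L_f^2$, and $Y_n$ is the corresponding element of $V$. Since $\Phi$ is bounded, $H\in L^2$, so the coefficients $h_k=[H]_k$ are square summable. Define
\begin{equation}\label{eq:g}
g_u=[\Psi H]_{-1-u}=\sum_{v\ge0}\psi_vh_{-1-u-v},\qquad
\tilde g_j=[\overline\Psi H]_j=\sum_{v\ge0}\psi_vh_{j+v},\qquad u,j\ge0,
\end{equation}
and $G=\sum_{u\ge0}g_uz^{-1-u}$. The closed span of $\{X_t\}_{t\le n}$ corresponds to $\{F\in L_f^2:\Psi F\in\mathcal H^2\}$. Hence $\widehat Y_n$ corresponds to $\widehat H=H-\Phi G$, and the optimal causal filter is
\begin{equation}\label{eq:hhat}
\hat h_k=[\widehat H]_{k-1}=h_{k-1}+\sum_{u\ge0}\phi_{k+u}g_u,\qquad k\in\N .
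\end{equation}

Let $\beta_j=-[\overline\Psi\Phi]_j$ for $j\in\Z$. Then $|\beta_j|\le1$, and $\beta_j=\sum_{v\ge0}\psi_v\phi_{j+v}$ for $j\ge1$. The sequence that governs the errors is
\begin{equation}\label{eq:w}
w_j=[\overline\Psi\widehat H]_j=\tilde g_j+\sum_{u\ge0}\beta_{j+1+u}g_u,\qquad j\ge0 .
\end{equation}
It is square summable. For $x=(x_u)_{u\ge0}$ we set
\[
(A_nx)_v=\sum_{u\ge0}\beta_{n+1+u+v}x_u\quad(v\ge0),\qquad
(D_nx)_k=\sum_{u\ge0}\phi_{k+u}x_u\quad(1\le k\le n).
\]

Finally, put $e_{k,n}=\hat h_{k,n}-\hat h_k$. This is a continuous linear functional of $H\in L_f^2$, and $\Delta_n,\widetilde\sigma_n,\sigma_n$ are seminorms of $H$. Since $\widehat Y_n-\widehat Y_n^{(n)}$ is orthogonal to $X_1,\dots,X_n$,
\begin{equation}\label{eq:pyth}
\sigma_n^2+\widetilde\sigma_n^2=\|\widehat Y_n-\widetilde Y_n^{(n)}\|_V^2 .
\end{equation}

\section{Main results}\label{sec:main}

We use the same two classes of processes as \citet{Y24}.

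\begin{assumption}[Short memory, (SM$_\alpha$)]\label{as:SM}
For some $\alpha\ge0$, $\sum_{j\ge1}(1+j)^\alpha(|\psi_j|+|\phi_j|)<\infty$.
\end{assumption}

\begin{assumption}[Long memory, (LM$_d$)]\label{as:LM}
For some $d\in(0,1/2)$ and some positive slowly varying function $\ell$,
\[
\psi_j\sim\frac{s_j}{j},\qquad \phi_j\sim\frac{c_d}{js_j},\qquad\text{where}\quad s_j=j^d\ell(j),\quad c_d=\frac{d\sin(\pi d)}{\pi}.
\]
\end{assumption}

Under (SM$_\alpha$) we have $\tau_n=o(n^{-\alpha})$, and every real square summable sequence is a filter. Under (LM$_d$), Karamata's theorem and Lemma \ref{lem:RV}(i) give the known relations
\begin{equation}\label{eq:basic}
\tau_n\sim\frac{c_d}{d\,s_n},\qquad \beta_n\sim\frac{\sin(\pi d)}{\pi n},\qquad \gamma(n)\sim\Be(d,1-2d)\frac{s_n^2}{n}.
\end{equation}
In the long memory case we work with the following filters.

\begin{assumption}\label{as:H}
$H=H^{(1)}+H^{(2)}$ is a sum of two filters. The coefficients of $H^{(1)}$ satisfy $\sum_{k\in\Z}s_{|k|+1}|h_k^{(1)}|<\infty$. The function $H^{(2)}$ has bounded variation on the circle and vanishes on an open arc containing $z=1$.
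\end{assumption}

\begin{remark}
If $\ell$ is bounded away from $0$ and $\infty$, as for ARFIMA processes, the case $H^{(2)}=0$ is exactly the class of filters in \citet{Y24}. Every ideal low-pass, high-pass, band-pass, or band-stop filter satisfies Assumption \ref{as:H} with $H^{(1)}\equiv0$ or $H^{(1)}\equiv1$.
\end{remark}

We begin with an exact expression for the errors.

\begin{theorem}\label{thm:expr}
Under Assumption \ref{as:SM} or \ref{as:LM}, the $\ell_2$ operator norms satisfy $\limsup_n\|A_n\|<1$. Suppose $\|A_n\|<1$, let $H$ be any filter, and put
\[
b=(I-A_n^2)^{-1}w_{\ge n},\qquad a=A_nb .
\]
Then
\begin{equation}\label{eq:expr}
e_{k,n}=(D_na)_k+(D_nb)_{n+1-k}\quad(1\le k\le n),\qquad \sigma_n^2=\sum_{v\ge0}b_vw_{n+v}.
\end{equation}
In particular,
\begin{equation}\label{eq:two}
\|w_{\ge n}\|_2^2\le\sigma_n^2\le(1-\|A_n\|^2)^{-1}\|w_{\ge n}\|_2^2 .
\end{equation}
\end{theorem}

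The next two theorems concern the $L_1$-error.

\begin{theorem}[$L_1$-error under short memory]\label{thm:L1S}
Let $q\in[1,\infty]$ and $\{h_k\}\in\ell_2\cap\ell_q$. If (SM$_\alpha$) holds with $\alpha\ge1-1/q$, then
\begin{equation}\label{eq:L1S}
\Delta_n=O(\tau_n+\|h_{\ge n}\|_q)=o(n^{-\alpha})+O(\|h_{\ge n}\|_q).
\end{equation}
\end{theorem}

For example, an ideal filter has $h_k=O(1/|k|)$. With $\alpha=1$ we get $\Delta_n=O(1/n)$, where the earlier bound gives $o(1)$.

\begin{theorem}[$L_1$-error under long memory]\label{thm:L1L}
Suppose Assumptions \ref{as:LM} and \ref{as:H} hold. Then the series $\kappa=\sum_{u\ge0}g_u$ converges, and
\begin{equation}\label{eq:kappa}
\kappa=\sum_{m\ge1}h^{(1)}_{-m}\sum_{j=0}^{m-1}\psi_j+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Psi(e^{i\theta})H^{(2)}(e^{i\theta})}{e^{-i\theta}-1}\,d\theta .
\end{equation}
With $\Lambda(t)=t^{-1-d}\{(1-t)^{-d}-1\}$, we have
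\begin{equation}\label{eq:profile}
\sum_{k=1}^n\Big|\hat h_{k,n}-\hat h_k-\kappa\,\phi_n\Lambda\Big(\frac k{n+1}\Big)\Big|=o(\tau_n)
\end{equation}
and
\begin{equation}\label{eq:L1L}
\lim_{n\to\infty}\frac{\Delta_n}{\tau_n}=|\kappa|\Big\{1-\frac{\Gamma(1-d)^2}{\Gamma(1-2d)}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
The factor in braces lies in $(0,1)$, by strict log-convexity of $\Gamma$. So $\Delta_n$ has exact order $n^{-d}/\ell(n)$ if $\kappa\ne0$, and smaller order if $\kappa=0$. For $m$-step prediction, $\kappa=\psi_0+\dots+\psi_{m-1}$. In particular, the factor $1/\ell(n)$ cannot be dropped when $\ell(n)\to0$. We accordingly read the $O(n^{-d})$ bounds of \citet{Y24} as statements for $\ell$ bounded away from $0$ and $\infty$.
\end{remark}

We turn to the MSPEs.

\begin{theorem}[MSPEs under short memory]\label{thm:MSS}
Suppose (SM$_\alpha$) holds for some $\alpha\ge0$, and $\{h_k\}\in\ell_2$. Then $\sigma_n=O(\tau_n+\|h_{\ge n}\|_2)$. Moreover, $\widetilde\sigma_n=O(\tau_n+\|h_{\ge n}\|_q)$ for every $q\in[2,\infty]$ with $\alpha\ge1/2-1/q$.
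\end{theorem}

Under (LM$_d$), the density $f=|\Phi|^{-2}$ is continuous away from $z=1$ (Lemma \ref{lem:zero}). For a filter as in Assumption \ref{as:H}, let $\delta_\theta$ be the jump of $H$ at $e^{i\theta}$, and set
\[
J=\frac1{4\pi^2}\sum_{\theta\in(0,2\pi)}f(e^{i\theta})|\delta_\theta|^2,\qquad
R_n=\Big\|\sum_{k\ge n}h_k^{(1)}X_{-k}\Big\|_V .
\]

\begin{theorem}[MSPEs under long memory]\label{thm:MSL}
Suppose Assumptions \ref{as:LM} and \ref{as:H} hold.
\begin{itemize}
\item[(i)] If $R_n=o(n^{-1/2})$, which is the case when $h^{(1)}_k=o(\phi_k)$ as $k\to+\infty$, then
\begin{equation}\label{eq:MSL}
\lim_{n\to\infty}n\sigma_n^2=d^2\kappa^2+J,\qquad
\lim_{n\to\infty}n\widetilde\sigma_n^2=\kappa^2\Big\{\frac{d\tan(\pi d)}{\pi}-d^2\Big\}.
\end{equation}
\item[(ii)] In general, there is $c>0$ such that
\[
cR_n-O(n^{-1/2})\le\sigma_n\le R_n+O(n^{-1/2}),\qquad \widetilde\sigma_n\le R_n+O(n^{-1/2}).
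\]
In particular, $\sigma_n$ and $\widetilde\sigma_n$ are $o(\tau_n)$.
\end{itemize}
\end{theorem}

Part (i) covers all ideal filters. It also covers all filters with $h_k=O(|k|^{-1-d-\eps})$ for some $\eps>0$, and hence each family of long memory examples listed in \citet{Y24}.

\begin{remark}[The ideal low-pass filter]
Let $\Psi(z)=(1-z)^{-d}$ and $H(e^{i\theta})=I(|\theta|<\mu)$ with $0<\mu<\pi$. Take $H^{(1)}\equiv1$. The integral in \eqref{eq:kappa} is elementary, and
\[
\kappa=\frac{\sin\{d(\pi-\mu)/2\}}{\pi d\,\{2\sin(\mu/2)\}^{d}}>0,\qquad J=\frac{1}{2\pi^2\{2\sin(\mu/2)\}^{2d}} .
\]
Here $\sum_{k>n}|\hat h_k|=\infty$ by \eqref{eq:hhat} and \eqref{eq:PhiG}, so an inequality of the form $\Delta_n\le C\sum_{k>n}|\hat h_k|$ gives no information. Nevertheless, $n^d\Delta_n$ has a finite positive limit.
\end{remark}

The upper bounds above are optimal in the following senses.

\begin{prop}\label{prop:opt}
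Let $\{\eps_n\}$ be any positive sequence tending to zero.
\begin{itemize}
\item[(i)] If $q\in(1,\infty]$ and $0\le\alpha<1-1/q$, then $\Delta_n=O(\tau_n+\|h_{\ge n}\|_q)$ fails for some (SM$_\alpha$) process and some $\{h_k\}\in\ell_2\cap\ell_q$. If $q\le2$, one can have $\Delta_n\to\infty$.
\item[(ii)] For each $\alpha\ge0$ there is an (SM$_\alpha$) process such that, for $H(B)=B^{-1}$, none of $\Delta_n,\widetilde\sigma_n,\sigma_n$ is $O(\eps_nn^{-\alpha})$.
\item[(iii)] For $\Psi(z)=(1-z)^{-d}$ there is a filter with $\sum_k(1+|k|)^d|h_k|<\infty$ such that neither $\sigma_n$ nor $\widetilde\sigma_n$ is $O(\eps_nn^{-d})$.
\end{itemize}
\end{prop}

\section{Uniform bounds and a scaling limit under long memory}\label{sec:scal}

In this section (LM$_d$) is in force. We use Theorem \ref{thm:expr}, whose proof in Section \ref{sec:pfexpr} does not depend on this section.

\subsection{Statements}

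\begin{theorem}[Uniform bounds]\label{thm:unif}
There are $C$ and $N$, depending only on the process, such that for all $n\ge N$ and all filters,
\begin{equation}\label{eq:unif}
\Delta_n\le Cn^{1/2}\tau_n\sigma_n,\qquad \widetilde\sigma_n\le C\sigma_n .
\end{equation}
If $\{h_k\}\in\ell_1$ and $h_k=0$ for $k<0$, then also $\Delta_n\le C\|h_{\ge n}\|_1$ for $n\ge N$.
\end{theorem}

For $p>d+1/2$ define
\begin{gather*}
K_p=\frac1{p-1}\Big\{1-\frac{\Be(d,p-2d)}{\Be(d,1-2d)}\Big\},\qquad
M_p=\frac{\Be(d,p-2d)^2}{2p-2d-1},\\
\widetilde M_p=\frac{2\Be(d,1-2d)\Be(2d,p-2d)}{2p-2d-1}-M_p ,
\end{gather*}
with $K_1$ defined by continuity. The proof below shows that all three are positive.

\begin{theorem}[Scaling limit]\label{thm:scal}
Let $p>d+1/2$, and let $\{\rho_j\}$ be positive and regularly varying with index $-p$. Suppose that a filter satisfies
\begin{equation}\label{eq:hyp}
w_j=\rho_js_j\{\lambda\Be(d,p-d)+m_j+o(1)\}\quad\text{as }j\to\infty,
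\end{equation}
where $\lambda$ is real and $\{m_j\}$ is a bounded real sequence with $n^{-1}\sum_{j\le n}m_j\to0$ and $n^{-1}\sum_{j\le n}m_j^2\to J_0$. Then $e_{\lceil nt\rceil,n}/\rho_n\to\lambda E_p(t)$, pointwise on $(0,1)$ and in $L^1(0,1)$, for a positive function $E_p$ that depends only on $d$ and $p$. Moreover,
\begin{equation}\label{eq:lim}
\frac{\Delta_n}{n\rho_n}\to|\lambda|K_p,\qquad
\frac{\widetilde\sigma_n^2}{n\rho_n^2s_n^2}\to\lambda^2\widetilde M_p,\qquad
\frac{\sigma_n^2}{n\rho_n^2s_n^2}\to\lambda^2M_p+\frac{J_0}{2p-2d-1}.
\end{equation}
\end{theorem}

Both proofs use Hilbert's inequality \citep[Chapter IX]{HLP}: the matrix $\{1/(u+v+1)\}_{u,v\ge0}$ on $\ell_2$ and the kernel $1/(x+y)$ on $L^2(0,\infty)$ have norm $\pi$.

\subsection{Proof of Theorem \ref{thm:unif}}

Put $\xi=d+1/2\in(2d,1)$. We have $\sum_{l\ge1}|\gamma(k-l)|l^{-\xi}\le Cs_k^2k^{-\xi}$, by Lemma \ref{lem:RV}(ii) for $l\le k$ and Lemma \ref{lem:RV}(i) for $l>k$. Since $2|y_ky_l|\le y_k^2(k/l)^\xi+y_l^2(l/k)^\xi$, every real sequence $y$ satisfies
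\begin{equation}\label{eq:schur}
\sum_{k,l\ge1}|y_ky_l\gamma(k-l)|\le C\sum_{k\ge1}s_k^2y_k^2 .
\end{equation}
Potter's bound \eqref{eq:potter} gives $s_k|\phi_{k+u}|\le C/(k+u)$. By Hilbert's inequality,
\begin{equation}\label{eq:Dw}
\sum_{k=1}^ns_k^2(D_nx)_k^2\le C\|x\|_2^2 .
\end{equation}
As $\sum_{k\le n}s_k^{-2}\le Cn/s_n^2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:D1}
\|D_nx\|_1\le Cn^{1/2}s_n^{-1}\|x\|_2 .
\end{equation}
For large $n$, Theorem \ref{thm:expr} gives $\|a\|_2+\|b\|_2\le C\|w_{\ge n}\|_2\le C\sigma_n$. The first bound in \eqref{eq:unif} now follows from \eqref{eq:expr} and \eqref{eq:D1}. For the second, apply \eqref{eq:schur} and \eqref{eq:Dw} to $D_na$ and $D_nb$ separately. Reversing the order of $D_nb$ does not change the quadratic form, because $\gamma$ is even.

For the last assertion, by linearity and continuity it is enough to show $\Delta_n\le C$ for $H=z^{n+m}$, uniformly in $m\ge0$ and large $n$. Indeed, $\Delta_n=0$ for $H=1,z,\dots,z^{n-1}$. For $H=z^{n+m}$ we have $w_{n+v}=\psi_{m-v}$ if $v\le m$, and $w_{n+v}=0$ otherwise. Column $v$ of $A_n$ has $\ell_2$-norm at most $C(n+v)^{-1/2}$, so
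\[
\|A_nw_{\ge n}\|_2\le C\sum_{v=0}^m|\psi_{m-v}|(n+v)^{-1/2}\le Cs_nn^{-1/2}.
\]
If $m\le n$, the last step follows from $\sum_{j\le n}|\psi_j|\le Cs_n$. If $m>n$, Lemma \ref{lem:RV}(ii) bounds the sum by $Cs_mm^{-1/2}$, which is at most $Cs_nn^{-1/2}$ since $d<1/2$.

Thus $a=(I-A_n^2)^{-1}A_nw_{\ge n}$ and $b-w_{\ge n}=A_na$ have norm at most $Cs_nn^{-1/2}$. By \eqref{eq:D1}, they contribute at most $C$ to $\Delta_n$. The remaining contribution is
\[
\|D_nw_{\ge n}\|_1\le\sum_{v=0}^m|\psi_{m-v}|\tau_v\le C,
\]
again by Lemma \ref{lem:RV}(ii). \qed

\subsection{Proof of Theorem \ref{thm:scal}}

Fix $0<\eps<\min\{d,\,1/2-d,\,p-d-1/2\}$. In this proof, unmarked norms and inner products are those of $L^2(0,\infty)$.

\medskip\noindent\emph{Step 1: the operators.}
Let $\cA_n$ and $\cA$ be the integral operators with kernels
\[
n\beta_{n+1+\lfloor nx\rfloor+\lfloor ny\rfloor}\quad\text{and}\quad\frac{\sin(\pi d)}{\pi(1+x+y)} .
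\]
By \eqref{eq:basic}, the ratio of the kernels tends to one uniformly on $(0,\infty)^2$. Hilbert's inequality gives $\|\cA\|\le\sin(\pi d)<1$ and $\|\cA_n-\cA\|\to0$. Define step functions by
\[
\big(W_n(y),\mathsf a_n(y),\mathsf b_n(y)\big)=(\rho_ns_n)^{-1}\big(w_{n+\lfloor ny\rfloor},a_{\lfloor ny\rfloor},b_{\lfloor ny\rfloor}\big),
\]
with $a,b$ as in Theorem \ref{thm:expr}. For large $n$ we then have $\mathsf b_n=(I-\cA_n^2)^{-1}W_n$ and $\mathsf a_n=\cA_n\mathsf b_n$. Put
\[
W(y)=\Be(d,p-d)(1+y)^{d-p},\qquad \mathsf b=\sum_{i\ge0}\cA^{2i}W>0,\qquad \mathsf a=\cA\mathsf b>0 .
\]

\noindent\emph{Step 2: the data.}
By \eqref{eq:potter}, $|W_n(y)|\le W^*(y):=C(1+y)^{d-p+\eps}$, and $W^*\in L^2\cap L^\infty$. By \eqref{eq:hyp} and dominated convergence,
\[
W_n(y)-\lambda W(y)-(1+y)^{d-p}m_{n+\lfloor ny\rfloor}\to0\quad\text{in }L^2 .
\]
The uniformly bounded functions $m_{n+\lfloor ny\rfloor}$ and $m_{n+\lfloor ny\rfloor}^2$ converge weak-$*$ in $L^\infty$ to $0$ and $J_0$, as one sees by integrating over bounded intervals. Therefore
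\begin{equation}\label{eq:weak}
W_n\to\lambda W\ \text{weakly in }L^2,\qquad \|W_n\|^2\to\lambda^2\|W\|^2+\frac{J_0}{2p-2d-1}.
\end{equation}
By Step 1, $\mathsf a_n\to\lambda\mathsf a$ and $\mathsf b_n\to\lambda\mathsf b$ weakly. The Cauchy--Schwarz inequality gives $\|\cA_nx\|_\infty\le C\|x\|$. So $\mathsf a_n=\cA_n\mathsf b_n$ and $\mathsf b_n=W_n+\cA_n\mathsf a_n$ are uniformly bounded.

\medskip\noindent\emph{Step 3: existence of the limits.}
Fix $t\in(0,1)$ and let $k=\lceil nt\rceil$. By \eqref{eq:expr},
\[
E^{(n)}(t):=\frac{e_{k,n}}{\rho_n}=\int_0^\infty ns_n\big\{\phi_{k+\lfloor ny\rfloor}\mathsf a_n(y)+\phi_{n+1-k+\lfloor ny\rfloor}\mathsf b_n(y)\big\}dy .
\]
The factors multiplying $\mathsf a_n$ and $\mathsf b_n$ converge in $L^2(dy)$, by (LM$_d$) and \eqref{eq:potter}. Hence $E^{(n)}(t)\to\lambda E_p(t)$, where
\[
E_p(t)=c_d\int_0^\infty\big\{(t+y)^{-1-d}\mathsf a(y)+(1-t+y)^{-1-d}\mathsf b(y)\big\}dy>0 .
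\]
The uniform bounds of Step 2 also give
\begin{equation}\label{eq:dom}
|E^{(n)}(t)|\le Cs_n(\tau_{k-1}+\tau_{n-k})\le C\{t(1-t)\}^{-d-\eps},
\end{equation}
and the right side lies in $L^2(0,1)$. So the convergence holds in $L^1$, and $\Delta_n/(n\rho_n)\to|\lambda|\int_0^1E_p$.

Next let $\gamma_n(x,y)=ns_n^{-2}\gamma(\lceil nx\rceil-\lceil ny\rceil)$. By \eqref{eq:basic} and \eqref{eq:potter}, for $x\ne y$,
\begin{equation}\label{eq:gam}
\gamma_n(x,y)\to\Be(d,1-2d)|x-y|^{2d-1},\qquad|\gamma_n(x,y)|\le C\max_{\pm}|x-y|^{2d-1\pm\eps}.
\end{equation}
Write $\cE(F)=\Be(d,1-2d)\iint F(x)F(y)|x-y|^{2d-1}dx\,dy$, and extend $E_p$ by zero to $(0,\infty)$. By \eqref{eq:dom}, \eqref{eq:gam}, and dominated convergence,
\[
\frac{\widetilde\sigma_n^2}{n\rho_n^2s_n^2}=\int_0^1\!\!\int_0^1E^{(n)}(x)E^{(n)}(y)\gamma_n(x,y)\,dx\,dy\to\lambda^2\cE(E_p).
\]

Lastly, \eqref{eq:expr} gives
\[
\frac{\sigma_n^2}{n\rho_n^2s_n^2}=\langle W_n,\mathsf b_n\rangle=\|W_n\|^2+\langle\cA_nW_n,(I-\cA_n^2)^{-1}\cA_nW_n\rangle .
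\]
By \eqref{eq:weak}, $\cA W_n\to\lambda\cA W$ pointwise, and $|\cA W_n|\le\cA W^*\in L^2$. Hence $\cA_nW_n\to\lambda\cA W$ in norm. The last display therefore tends to $\lambda^2\langle W,\mathsf b\rangle+J_0/(2p-2d-1)$.

\medskip\noindent\emph{Step 4: the constants.}
The numbers $\int E_p$, $\cE(E_p)$, and $\langle W,\mathsf b\rangle$ do not depend on the filter, so we may compute them for $H=\sum_{k\ge1}k^{-p}z^{k-1}$. This series converges in $L_f^2$ by \eqref{eq:schur}, and $\hat h_k=k^{-p}$. By Lemma \ref{lem:RV}(i), \eqref{eq:hyp} holds with $\rho_j=j^{-p}$, $\lambda=1$, and $m_j=0$. The normal equations are
\[
\sum_{k\le n}e_{k,n}\gamma(j-k)=\sum_{k>n}k^{-p}\gamma(j-k),\qquad1\le j\le n .
\]
Let $F_p(t)=t^{-p}I(t>1)$. Taking $j=\lceil nx\rceil$ and using \eqref{eq:dom} and \eqref{eq:gam}, we obtain
\begin{equation}\label{eq:carl}
\int|x-y|^{2d-1}E_p(y)\,dy=\int|x-y|^{2d-1}F_p(y)\,dy,\qquad0<x<1 .
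\end{equation}
In the same way, \eqref{eq:pyth} and \eqref{eq:gam} give
\begin{equation}\label{eq:sum}
\langle W,\mathsf b\rangle+\cE(E_p)=\cE(F_p)=2\Be(d,1-2d)\Be(2d,p-2d)\int_1^\infty x^{2d-2p}dx=M_p+\widetilde M_p .
\end{equation}

For $0<r<t$ put $N(t,r)=(t/r)^d(t-r)^{d-1}$, and let $\cN F(r)=\int_r^\infty N(t,r)F(t)\,dt$. For $0<x<y$, the substitution $u=r(y-x)/\{x(y-r)\}$ gives the Molchan--Golosov identity
\[
\int_0^xN(x,r)N(y,r)\,dr=\Be(d,1-2d)(y-x)^{2d-1}.
\]
By Tonelli's theorem, $\cE(F)=\int_0^\infty(\cN F)^2$ for $F\ge0$, and \eqref{eq:carl} becomes
\begin{equation}\label{eq:abel}
\int_0^x(x-r)^{d-1}r^{-d}\cN E_p(r)\,dr=\int_0^x(x-r)^{d-1}r^{-d}\cN F_p(r)\,dr,\qquad0<x<1 .
\end{equation}
Tonelli's theorem and the substitution $r=tu$ also give
\begin{align*}
\int_0^1r^{-d}\cN E_p(r)\,dr&=\Be(d,1-2d)\int_0^1E_p,\\
\int_0^1r^{-d}\cN F_p(r)\,dr&=\int_0^1u^{-2d}(1-u)^{d-1}\int_1^{1/u}t^{-p}dt\,du=\Be(d,1-2d)K_p .
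\end{align*}
Both quantities are finite. Fractional integration is injective on $L^1(0,1)$, so \eqref{eq:abel} implies $\cN E_p=\cN F_p$ almost everywhere on $(0,1)$. It follows that $\int_0^1E_p=K_p$.

For $r>1$ we have $\cN E_p(r)=0$ and $\cN F_p(r)=\Be(d,p-2d)r^{d-p}$. Thus $\cE(F_p)-\cE(E_p)=\int_1^\infty(\cN F_p)^2=M_p$. By \eqref{eq:sum}, $\langle W,\mathsf b\rangle=M_p$ and $\cE(E_p)=\widetilde M_p$. \qed

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:expr}}\label{sec:pfexpr}

Under (SM$_\alpha$), decomposing $A_n$ into its antidiagonals gives, for every $q\in[1,\infty]$,
\begin{equation}\label{eq:Aq}
\|A_n\|_{\ell_q\to\ell_q}\le\sum_{j>n}|\beta_j|\le\|\psi\|_1\tau_n\to0 .
\end{equation}
Under (LM$_d$), \eqref{eq:basic} and Hilbert's inequality give $\limsup_n\|A_n\|\le\sin(\pi d)<1$.

Now suppose $\|A_n\|<1$ and define two elements of $L_f^2$ by
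\[
Z=\Phi\sum_{u\ge0}a_uz^{-1-u}+\overline\Phi\sum_{v\ge0}b_vz^{n+v},\qquad Q=\widehat H-Z .
\]
Since $\Psi\widehat H\in\mathcal H^2$ and $[\Psi\overline\Phi]_{-j}=-\beta_j$, we have for all $u,v\ge0$
\[
[\Psi Q]_{-1-u}=-a_u+(A_nb)_u=0,\qquad[\overline\Psi Q]_{n+v}=w_{n+v}+(A_na)_v-b_v=0 .
\]
The first identity and $Q=\Phi\cdot\Psi Q$ show that $[Q]_j=0$ for $j<0$. The second and $Q=\overline\Phi\cdot\overline\Psi Q$ show that $[Q]_j=0$ for $j\ge n$. So $Q$ is a polynomial of degree less than $n$.

For $0\le j<n$,
\[
\langle\Phi z^{-1-u},z^j\rangle_f=[\overline\Psi]_{j+1+u}=0,\qquad
\langle\overline\Phi z^{n+v},z^j\rangle_f=[\Psi]_{j-n-v}=0 .
\]
Hence $Z$ is orthogonal to all such polynomials, and $Q$ is the projection of $\widehat H$ onto them. That is, $Q$ corresponds to $\widehat Y_n^{(n)}$. It follows that $e_{k,n}=-[Z]_{k-1}$, which is the first formula in \eqref{eq:expr}.

Also $\sigma_n^2=\langle Z,Z\rangle_f=\langle Z,\widehat H\rangle_f$. Here $\langle\Phi z^{-1-u},\widehat H\rangle_f=0$ and $\langle\overline\Phi z^{n+v},\widehat H\rangle_f=w_{n+v}$, which gives the second formula. Finally, \eqref{eq:two} holds because $A_n$ is symmetric. \qed

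\subsection{Proof of Theorems \ref{thm:L1S} and \ref{thm:MSS}}

Let $\{h_k\}\in\ell_2\cap\ell_q$, and take $n$ so large that $\|\psi\|_1\tau_n\le1/2$. By \eqref{eq:w}, $w_{\ge n}=\tilde g_{\ge n}+A_ng$. The Neumann series for $a$ and $b$, together with \eqref{eq:g} and \eqref{eq:Aq}, gives
\begin{equation}\label{eq:abq}
\|a\|_q+\|b\|_q\le2\|w_{\ge n}\|_q\le2\|\psi\|_1\big\{\|h_{\ge n}\|_q+\|\psi\|_1\|h\|_q\tau_n\big\}.
\end{equation}
We can write $D_nx=\sum_{j\ge1}\phi_j\,\big(x_{j-k}I(k\le j)\big)_{k=1}^n$, and the $j$th vector in this sum has at most $j$ nonzero entries. For $1\le r\le q$, H\"older's inequality and \eqref{eq:expr} therefore give
\begin{equation}\label{eq:er}
\big\|(e_{k,n})_{k=1}^n\big\|_r\le\big(\|a\|_q+\|b\|_q\big)\sum_{j\ge1}j^{1/r-1/q}|\phi_j| .
\end{equation}
The sum is finite when $\alpha\ge1/r-1/q$. Taking $r=1$ proves Theorem \ref{thm:L1S}. Taking $r=2$ proves the bound on $\widetilde\sigma_n$, since $f\le\|\psi\|_1^2$. The bound on $\sigma_n$ follows from \eqref{eq:two} and \eqref{eq:abq} with $q=2$. \qed

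\subsection{Proof of Theorem \ref{thm:L1L}}

Write $H=H^++H^\circ$, where
\[
H^+=\sum_{k\ge0}h_k^{(1)}z^k,\qquad H^\circ=H^-+H^{(2)},\qquad H^-=\sum_{k<0}h_k^{(1)}z^k .
\]
For $H^+$ we have $g=0$, and Theorem \ref{thm:unif} gives
\begin{equation}\label{eq:plus}
\Delta_n(H^+)\le C\sum_{k\ge n}|h_k^{(1)}|\le\frac{C}{s_n}\sum_{k\ge n}s_{k+1}|h_k^{(1)}|=o(\tau_n).
\end{equation}
So it suffices to treat $H^\circ$.

For $H^-$ we have $\tilde g=0$ and $\sum_u|g_u|\le C\sum_ms_m|h^{(1)}_{-m}|<\infty$. By Fubini's theorem, $\sum_ug_u$ is the first term of \eqref{eq:kappa}. By \eqref{eq:w}, \eqref{eq:basic}, and dominated convergence, $w_j/\beta_j\to\sum_ug_u$.

The filter $H^{(2)}$ is covered by Lemma \ref{lem:BV}. It has the same jumps as $H$, since $H^{(1)}$ is continuous. Adding the two contributions proves \eqref{eq:kappa} and shows that, for $H^\circ$,
\[
w_j=\frac{c_d}{j}\Big\{\frac\kappa d+m_j+o(1)\Big\},
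\]
where $\{m_j\}$ is as in Theorem \ref{thm:scal} with $J_0=J/c_d^2$. Since $\Be(d,1)=1/d$, this is \eqref{eq:hyp} with
\begin{equation}\label{eq:par}
p=1+d,\qquad \rho_j=\frac{c_d}{js_j}\sim\phi_j,\qquad\lambda=\kappa .
\end{equation}
Now $n\rho_n\sim d\tau_n$ and $dK_{1+d}=1-\Gamma(1-d)^2/\Gamma(1-2d)$. Hence \eqref{eq:L1L} follows from \eqref{eq:lim}.

Because $E_{1+d}$ depends only on $d$, we can identify it from the example $\Psi(z)=(1-z)^{-d}$ and $H=z^{-1}$, where $\kappa=1$ and $\hat h_k=\phi_k$. In this example the formula of \citet{H81} reads
\[
\hat h_{k,n}=\phi_k\,\frac{\Gamma(n+1)\,\Gamma(n+1-k-d)}{\Gamma(n+1-d)\,\Gamma(n+1-k)} .
\]
As $k/n\to t\in(0,1)$, the fraction tends to $(1-t)^{-d}$ and $\phi_k/\phi_n\to t^{-1-d}$. Thus $E_{1+d}=\Lambda$. Since $\Lambda(t)\le C(1-t)^{-d}$, dominated convergence gives $\Lambda(\lceil nt\rceil/(n+1))\to\Lambda(t)$ in $L^1(0,1)$. The $L^1$-convergence in Theorem \ref{thm:scal} now yields \eqref{eq:profile}. \qed

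\subsection{Proof of Theorem \ref{thm:MSL}}

With the parameters \eqref{eq:par} we have $n\rho_n^2s_n^2=c_d^2/n$ and $2p-2d-1=1$. Euler's reflection formula gives
\[
c_d^2M_{1+d}=d^2,\qquad c_d^2(M_{1+d}+\widetilde M_{1+d})=\frac{2\pi c_d^2}{d\sin(2\pi d)}=\frac{d\tan(\pi d)}\pi .
\]
So \eqref{eq:MSL} holds for $H^\circ$, by \eqref{eq:lim}.

For $H^+$, \eqref{eq:pyth} reads $\sigma_n(H^+)^2+\widetilde\sigma_n(H^+)^2=R_n^2$. With \eqref{eq:unif}, this gives $cR_n\le\sigma_n(H^+)\le R_n$ and $\widetilde\sigma_n(H^+)\le R_n$ for large $n$. The limits in (i) and the inequalities in (ii) follow from the triangle inequality.

If $h_k^{(1)}=o(\phi_k)$, then \eqref{eq:schur} gives $R_n^2\le\sum_{k\ge n}o(k^{-2})=o(1/n)$. In general, $R_n\le\gamma(0)^{1/2}\sum_{k\ge n}|h_k^{(1)}|=o(\tau_n)$ as in \eqref{eq:plus}, and $n^{-1/2}=o(\tau_n)$. \qed

\subsection{Proof of Proposition \ref{prop:opt}}

Suppose that all $\phi_j$ and $h_k$ are nonnegative. Then $\psi_j\ge0$ and $\beta_j\ge\phi_j$ for $j\ge1$, so $w_j\ge h_j+\phi_{j+1}h_{-1}$. The Neumann series gives $a_v\ge0$ and $b_v\ge w_{n+v}$. Also $\widetilde\sigma_n\ge|e_{n,n}|$, because $e_{n,n}=[\overline\Psi\sum_ke_{k,n}z^{k-1}]_{n-1}$. By Theorem \ref{thm:expr}, for large $n$,
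\begin{equation}\label{eq:low}
\Delta_n\ge\sum_{k=1}^n\sum_{v\ge0}\phi_{k+v}w_{n+v}\ge\phi_1w_n,\qquad\widetilde\sigma_n\ge\phi_1w_n,\qquad\sigma_n\ge w_n .
\end{equation}
Any nonnegative sequence with $\sum_{j\ge1}(1+j)^\alpha\phi_j<1$ is the AR sequence of an (SM$_\alpha$) process. Indeed, $\Psi=\sum_{i\ge0}(1-\Phi)^i$ converges in the corresponding weighted convolution algebra.

(i) Choose $\alpha<\alpha'<1-1/q$ and $\max\{1/2,1/q\}<p<1$. Let $\phi_j=cj^{-1-\alpha'}$ with $c>0$ small. Let $h_k=k^{-p}$ for $k\ge1$, and $h_k=0$ otherwise. By \eqref{eq:low}, $\Delta_n\ge n^2\phi_{2n}h_{2n}$, which has order $n^{1-\alpha'-p}$. Both $\tau_n=O(n^{-\alpha'})$ and $\|h_{\ge n}\|_q=O(n^{1/q-p})$ are of smaller order. If $q\le2$, we may take $p<1-\alpha'$, and then $\Delta_n\to\infty$.

For (ii) and (iii), choose $n_1<n_2<\cdots$ with $\sum_i\eps_{n_i}^{1/2}<\infty$. In (ii), take $\phi_1=c$ and $\phi_{n_i+1}=c\,\eps_{n_i}^{1/2}n_i^{-\alpha}$ with $c>0$ small, and set the other $\phi_j$ to zero. In (iii) all $\phi_j$ are positive. Take $h_{n_i}=\eps_{n_i}^{1/2}n_i^{-d}$ and set the other $h_k$ to zero. In both cases the claim follows from \eqref{eq:low} along $n=n_i$. \qed

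\section{An extension to slowly decaying filters}\label{sec:slow}

Theorem \ref{thm:scal} also describes what happens beyond Assumption \ref{as:H}. Suppose that
\begin{equation}\label{eq:power}
k^ph_k\to c_+\quad\text{and}\quad k^ph_{-k}\to c_-\qquad\text{as }k\to+\infty,
\end{equation}
for some $p>d+1/2$ and real $c_\pm$. By \eqref{eq:schur}, these coefficients define a filter. Put $L_n=\sum_{j=1}^n\ell(j)/j$. If $p>1+d$, or if $p=1+d$ and $L_n$ is bounded, then Assumption \ref{as:H} holds. The remaining cases are as follows.

\begin{theorem}\label{thm:slow}
Suppose (LM$_d$) and \eqref{eq:power} hold. Then the three limits \eqref{eq:lim} hold with $J_0=0$ and with
\begin{itemize}
\item[(i)] $\rho_n=n^{-p}$ and $\lambda=c_++c_-\sin(\pi d)/\sin\{\pi(p-d)\}$, if $d+1/2<p<1+d$;
\item[(ii)] $\rho_n=n^{-p}L_n/\ell(n)$ and $\lambda=c_-\sin(\pi d)/\pi$, if $p=1+d$ and $L_n\to\infty$.
\end{itemize}
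\end{theorem}

\begin{proof}
We verify \eqref{eq:hyp} with $m_j=0$. By Lemma \ref{lem:RV}(i),
\[
\tilde g_j=\{c_+\Be(d,p-d)+o(1)\}s_jj^{-p},\qquad g_j=\{c_-\Be(d,p-d)+o(1)\}s_jj^{-p}.
\]
In case (i), apply the same lemma to the sum in \eqref{eq:w}, with $\xi=1+d-p$ and $\eta=1$. Since $\Be(1+d-p,p-d)=\pi/\sin\{\pi(p-d)\}$, we obtain \eqref{eq:hyp}.

In case (ii), $L_j$ is slowly varying and $\ell(j)=o(L_j)$ \citep[Proposition 1.5.9a]{BGT}. Fix $\delta\in(0,1)$. In \eqref{eq:w}, the term $\tilde g_j$ and the sum over $u>\delta j$ are $O(\ell(j)/j)=o(L_j/j)$. Uniformly in $u\le\delta j$ we have $|\beta_{j+1+u}/\beta_j-1|\le\delta+o(1)$. Moreover, $\sum_{u\le\delta j}g_u=\{c_-/d+o(1)\}L_j$ and $\sum_{u\le j}|g_u|=O(L_j)$. Letting $j\to\infty$ and then $\delta\to0$ gives $w_j=\{c_-/d+o(1)\}L_j\beta_j$, which is \eqref{eq:hyp}.
\end{proof}

For an ARFIMA process and $\lambda\ne0$, the $L_1$-error therefore has exact order $n^{-d}\log n$ at $p=1+d$, and $n^{1-p}$ for $p<1+d$. Three similar regimes occur in the upper bounds of \citet[Theorem 3.1]{IY23}. In particular, the exponent $d$ in the summability condition of Assumption \ref{as:H} cannot be lowered. When $p<1$ and $\lambda\neq0$, we have $\Delta_n\to\infty$ even though both MSPEs tend to zero.

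\appendix
\section{Technical lemmas}\label{app}

We use two standard facts about a positive sequence $\{r_j\}_{j\ge1}$ that is regularly varying with index $\chi$ \citep[Section 1.5]{BGT}. Potter's bound states that for each $\eps>0$,
\begin{equation}\label{eq:potter}
r_i/r_j\le C_\eps\max\{(i/j)^{\chi-\eps},(i/j)^{\chi+\eps}\},\qquad i,j\in\N .
\end{equation}
Karamata's theorem states that $\sum_{j\le n}r_j\sim nr_n/(\chi+1)$ if $\chi>-1$, and that $\sum_{j>n}r_j\sim nr_n/|\chi+1|$ if $\chi<-1$. The first lemma is also standard. Part (i) underlies equations (2.22) and (3.5) of \citet{IK06}.

\begin{lemma}\label{lem:RV}
Let $\{r_j\}$ and $\{r_j'\}$ be positive and regularly varying.
\begin{itemize}
\item[(i)] Suppose their indices are $\xi-1$ and $-\eta$, where $0<\xi<1$ and $\eta>\xi$. If $x_j/r_j\to c$ and $y_j/r_j'\to c'$, then
$\sum_{v\ge0}x_vy_{j+v}=\{cc'\Be(\xi,\eta-\xi)+o(1)\}\,jr_jr_j'$.
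\item[(ii)] If both indices exceed $-1$, then $\sum_{v=1}^mr_vr'_{m+1-v}\le Cmr_mr_m'$ for all $m\in\N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The sum divided by $jr_jr_j'$ equals $\int_0^\infty(x_{\lfloor jt\rfloor}/r_j)(y_{j+\lfloor jt\rfloor}/r_j')\,dt$. The integrand tends to $cc't^{\xi-1}(1+t)^{-\eta}$. By \eqref{eq:potter}, it is dominated by $C(1+t)^{-\eta+\eps}\max_\pm t^{\xi-1\pm\eps}$, which is integrable for small $\eps$.

(ii) Split the sum at $m/2$. On each half, bound the factor with the larger subscript by \eqref{eq:potter} and sum the other by Karamata's theorem.
\end{proof}

\begin{lemma}\label{lem:zero}
Under (LM$_d$), $\Phi(\zeta)\ne0$ whenever $|\zeta|=1$ and $\zeta\ne1$. Hence $\Psi$ extends continuously to $\{|z|\le1\}\setminus\{1\}$.
\end{lemma}

\begin{proof}
Suppose $\Phi(\zeta)=0$, and let $r=1-1/n$. By Karamata's theorem,
\[
|\Phi(r\zeta)|=|\Phi(r\zeta)-\Phi(\zeta)|\le\sum_{j\ge1}|\phi_j|\min\{1,j/n\}\le C/s_n .
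\]
On the other hand, $(1-z)\Psi(z)=1+\sum_{j\ge1}(\psi_j-\psi_{j-1})z^j$, and $\psi_j-\psi_{j-1}=o(s_j/j)$. By \eqref{eq:potter}, $\sum_jr^js_j/j\le Cs_n$. Since $s_n\to\infty$ and $\zeta\neq1$, we get $\Psi(r\zeta)=o(s_n)$. This contradicts $\Phi(r\zeta)\Psi(r\zeta)=1$.
\end{proof}

\begin{lemma}\label{lem:BV}
Suppose (LM$_d$) holds. Let $H$ be a filter of bounded variation that vanishes on an open arc $S$ containing $1$. Then:
\begin{itemize}
\item[(i)] The sequence $\{j\tilde g_j\}$ is bounded, $n^{-1}\sum_{j\le n}j\tilde g_j\to0$, and $n^{-1}\sum_{j\le n}(j\tilde g_j)^2\to J$. Also $g_u=O(1/u)$.
\item[(ii)] The series $\sum_ug_u$ converges to $\kappa=(2\pi)^{-1}\int_{-\pi}^\pi(\Psi H)(e^{i\theta})(e^{-i\theta}-1)^{-1}d\theta$.
\item[(iii)] $w_j=\tilde g_j+\kappa\beta_j+o(1/j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\nu$ be the distributional derivative of $\theta\mapsto H(e^{i\theta})$ on the circle. It is a finite complex measure supported off $S$, with atoms $\delta_\theta$, and $h_k=(2\pi ik)^{-1}\int e^{-ik\theta}d\nu(\theta)$ for $k\ne0$. We have $j/(j+v)=\int_0^1jr^{j+v-1}dr$ and $\sum_v|\psi_v|/(j+v)<\infty$. So \eqref{eq:g} and Fubini's theorem give
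\[
j\tilde g_j=\frac1{2\pi i}\int e^{-ij\theta}\int_0^1jr^{j-1}\Psi(re^{-i\theta})\,dr\,d\nu(\theta)=\int e^{-ij\theta}d\nu_0(\theta)+o(1),
\]
where $d\nu_0(\theta)=(2\pi i)^{-1}\Psi(e^{-i\theta})d\nu(\theta)$. The last step holds because, by Lemma \ref{lem:zero}, $\Psi(re^{-i\theta})$ is uniformly continuous on $[0,1]\times\operatorname{supp}\nu$. In particular, $\{j\tilde g_j\}$ is bounded.

The averages $n^{-1}\sum_{j=1}^ne^{-ij\theta}$ tend boundedly to $I(e^{i\theta}=1)$. Integrating against $\nu_0$ gives the first limit. Replacing $\theta$ by $\theta-\theta'$ and integrating against $\nu_0\otimes\overline{\nu_0}$, as in Wiener's theorem on atoms, gives the second limit $\sum_\theta|\nu_0(\{\theta\})|^2=J$. The boundedness statement applied to $H(1/z)$ gives $g_u=O(1/u)$.

(ii) With $\zeta=e^{i\theta}$,
\[
\sum_{u<n}g_u=\frac1{2\pi}\int_{-\pi}^\pi\Psi(\zeta)H(\zeta)\frac{\zeta(1-\zeta^n)}{1-\zeta}\,d\theta .
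\]
Since $H$ vanishes on $S$, this tends to $\kappa$ by the Riemann--Lebesgue lemma.

(iii) For $|z|>1$ we have $G(z)=(2\pi)^{-1}\int\Psi(\zeta)H(\zeta)\zeta(z-\zeta)^{-1}d\theta$. So $G$ extends analytically across $S$, with $G(1)=\kappa$. Choose a real smooth function $\omega$ on the circle, compactly supported in $S$ and equal to one near $z=1$. Put $U=(1-\omega)\overline\Psi$. By \eqref{eq:w},
\begin{equation}\label{eq:split}
w_j-\tilde g_j=-[\overline\Psi\Phi\cdot\omega G]_j-[U\cdot\Phi G]_j .
\end{equation}

The function $\omega G$ is smooth, so its Fourier coefficients decay faster than any power, and their sum is $\kappa$. The first term in \eqref{eq:split} is $\sum_l\beta_{j-l}[\omega G]_l$. Using \eqref{eq:basic} for $|l|\le j/2$ and $|\beta_{j-l}|\le1$ otherwise, we see that it equals $\kappa\beta_j+o(1/j)$.

For the second term we need three estimates. First, $\phi_j=O(j^{-1-3d/4})$ and $g_u=O(1/u)$ give
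\begin{equation}\label{eq:PhiG}
|[\Phi G]_l|\le\sum_{u\ge0}|\phi_{l+1+u}g_u|\le Cl^{-1-d/2}\sum_{u\ge0}(1+u)^{-1-d/4}\le Cl^{-1-d/2},\qquad l\ge1 .
\end{equation}
Second, $[U]_l=\sum_{v\ge0}\psi_v[1-\omega]_{l+v}=O(l^{-3})$ as $l\to+\infty$. Third, $\sum_{l\in\Z}|[U]_l|<\infty$. To see this, take a smooth $\omega_1\ge0$ with $\omega_1(1)>0$, supported where $\omega=1$. Then
\[
U=\frac{(1-\omega)\Phi}{|\Phi|^2+\omega_1}.
\]
The numerator and denominator have absolutely convergent Fourier series, and the denominator has no zeros by Lemma \ref{lem:zero}. Wiener's $1/f$ theorem gives the claim.

Splitting the convolution at $l=j/2$, we conclude that
\[
|[U\cdot\Phi G]_j|\le\sup_{l\ge j/2}|[\Phi G]_l|\sum_{l\in\Z}|[U]_l|+\|\Phi G\|_{L^2}\sum_{l>j/2}|[U]_l|=O(j^{-1-d/2}).
\]
Together with \eqref{eq:split}, this proves (iii).
\end{proof}

\end{document}
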